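\documentclass{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{The cavity method is exact for dismantling random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, as the value of a variational problem, the fraction of nodes that must be removed from a large random network to leave only components of sub-extensive size. For Erd\H{o}s-R\'enyi graphs of any fixed average degree $d$, and for the configuration model with independent degrees of finite mean $d$, this fraction converges to the supremum of the cavity estimates with finitely many steps of replica symmetry breaking. The best estimate with $r\ge2$ steps is within $20\,d\ln r/r$ of the truth. The formula extends to two families with many short cycles, where decycling no longer gives the answer: independent finite modules joined by uniformly random links, and ring lattices with added random shortcuts of any density. The main tool is a bounded correction to the free energy, after which its cavity increments have the hierarchical form proposed by M\'ezard and Parisi, to any prescribed accuracy.
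\end{abstract}

\maketitle

\section{Introduction}

Take a network $G$ with $N$ nodes and delete a set $S$ of them. Depending on the application, $S$ stands for vaccinated individuals, disabled routers or closed stations. How large must $S$ be if no large connected piece is to survive? When $S$ is drawn at random, percolation theory gives the answer. When $S$ is chosen in the best possible way, the decisions at distant nodes are coupled, and the question is hard even for the simplest random graphs.

We write $\dis_C(G)$ for the least number of nodes whose removal leaves components of at most $C$ nodes, and $\dec(G)$ for the least number whose removal leaves a forest. A sequence of random graphs has {\it dismantling number} $\theta$ if $\dis_C(G)/N\to\theta$ in probability whenever $C\to\infty$ and $C/N\to0$. Janson and Thomason~\cite{JT} showed that for Erd\H{o}s-R\'enyi (ER) and random regular graphs the choice of $C$ in this range is immaterial, and that dismantling and decycling have asymptotically the same cost. The value is $1/4$ for random cubic graphs~\cite{BWZ}. For higher degrees there are algorithmic upper bounds~\cite{HW} and large-degree asymptotics~\cite{HPT}.

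The cavity method~\cite{MP1,MP2} offers a sequence of estimates, indexed by the number $r$ of steps of replica symmetry breaking (RSB). For decycling, the estimates with $r=0$ and $r=1$ were developed in~\cite{Zhou,GS,QZZ}. Braunstein, Dall'Asta, Semerjian and Zdeborov\'a~\cite{BDSZ} computed a one-step estimate for general light-tailed degree distributions, and left two matters open. They expected that the exact value would in general require the full RSB hierarchy. They also asked for a theory of networks with many short cycles, such as small-world graphs, on which their decycling-based algorithm was clearly suboptimal.

That the full hierarchy gives the exact answer is the M\'ezard-Parisi ansatz. Its two halves are of different natures. Interpolation shows that cavity estimates are one-sided bounds in many sparse models~\cite{FL,PT,LO}, and also that limits exist~\cite{BGT,Salez}. For the converse one adds a node to the system~\cite{ASS}. This has led to exact variational formulas over general spin distributions~\cite{Pan13,CP}, but these need not have the hierarchical form that the cavity method uses. Panchenko obtained that form when the overlap takes finitely many values~\cite{Pan16}. We also recall a recent preprint~\cite{OAI} that treats diluted Ising models with Poisson degrees and even-arity interactions, using many closely spaced RSB levels. We have not been able to check its statement. We do not rely on it, and we claim no priority for those models or for that idea.

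\section{Main contribution}

We prove that the hierarchy is exact for dismantling, with no assumption on the structure of the optimal sets.

Let $\cS_0=[0,1]$, and let $\cS_j$ be the space of probability measures on $\cS_{j-1}$. An {\it $r$-step scheme} consists of Parisi parameters $y_1\ge\dots\ge y_r>0$ and a probability measure $\zeta$ on $\cS_r$. For a bounded function $f$ on $[0,1]^k$, set $f_0=f$ and
\begin{equation}\label{eq:rec}
f_j(\mu_1,\dots,\mu_k)=-\frac1{y_j}\ln\int e^{-y_jf_{j-1}}\,d\mu_1\cdots d\mu_k\,,\qquad
\la f\ra=\int f_r\,d\zeta^{\otimes k}\,,
\end{equation}
where $\mu_1,\dots,\mu_k\in\cS_j$. The two functions that we need are
\begin{equation}\label{eq:V}
V_k(h_1,\dots,h_k)=\min\Big\{1,\ \sum_ih_i-\max_ih_i\Big\}\,,\qquad L(h,h')=\min\{h,h'\}\,,
\end{equation}
with $V_0=0$. For a degree distribution $q$ of mean $d$, the best $r$-step estimate is
\begin{equation}\label{eq:theta}
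\theta_r(q)=\sup_{r\text{-step schemes}}\Big\{\sum_kq_k\la V_k\ra-\frac d2\la L\ra\Big\}\,.
\end{equation}

\begin{thm}\label{thm:main}
Let $q$ have finite mean $d$, and let $G$ be the configuration multigraph on $N$ nodes with independent degrees of law $q$. Then $G$ has dismantling number $\theta(q)=\sup_r\theta_r(q)$, and $\dec(G)/N\to\theta(q)$ in probability. Moreover
\[
0\le\theta(q)-\theta_r(q)\le20\,d\,\frac{\ln r}{r}\qquad(r\ge2)\,.
\]
The same holds for the ER graph of average degree $d$, with $q$ the Poisson law of mean $d$.
\end{thm}

A message in~\eqref{eq:theta} is a single number $h\in[0,1]$. The removal times of~\cite{GS,BDSZ}, and the extrapolation in their cutoff, are not needed. Theorem~\ref{thm:mod} and Corollary~\ref{cor:sw} below give the corresponding formulas for modular networks and for rings with added shortcuts.

The proof has three stages.
\begin{itemize}
\item[(1)] {\bf Reduction to link covering.} The bound on component sizes is replaced by one constraint for each random link. Short cycles are absorbed into local cost functions.
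\item[(2)] {\bf Interpolation.} Every scheme gives a lower bound. This stage adapts known methods.
\item[(3)] {\bf Construction of a matching scheme.} From an arbitrary Gibbs measure on binary variables we build, one level at a time, a scheme that reproduces the increments of a slightly corrected free energy (Proposition~\ref{prop:key}). This is the main new step. It uses neither ultrametricity nor the Ghirlanda-Guerra identities.
\end{itemize}

\section{The relation between dismantling and link covering}

A {\it module} $H$ is a finite graph with $|H|$ nodes and $k_H$ {\it ports}. Each port is attached to a node, and a node may carry several. A {\it modular network} is obtained by drawing $n$ independent modules from a fixed law and pairing their ports uniformly at random, one port being left over if their number is odd. Each pair becomes an edge, which we call a {\it link}. Single-node modules give the configuration model. We put $\bar k=\E\,k_H$.

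For a set $J$ of ports of $H$, let $c_H(J)$ be the least number of nodes whose removal leaves no component of $H$ carrying two ports of $J$. Ports disappear with their node, so
\begin{equation}\label{eq:cost}
c_H(\emptyset)=0\,,\qquad c_H(J)\le c_H(J\cup\{p\})\le c_H(J)+1\,.
\end{equation}
Define
\begin{equation}\label{eq:Theta}
V_H(h)=\min_J\Big\{c_H(J)+\sum_{p\notin J}h_p\Big\}\,,\qquad
\Theta_r=\sup_{r\text{-step schemes}}\Big\{\E\la V_H\ra-\frac{\bar k}2\la L\ra\Big\}\,,\qquad\Theta=\sup_r\Theta_r\,.
\end{equation}
For a single node with $k$ ports, $c_H(J)=\mathbb I[\,|J|\ge2\,]$ and $V_H=V_k$.

\begin{thm}\label{thm:mod}
Suppose that $\E|H|$ and $\bar k$ are finite. If $C\to\infty$ and $C/n\to0$, the modular network satisfies $\dis_C(G)/n\to\Theta$ in probability. Moreover $0\le\Theta-\Theta_r\le20\,\bar k\ln r/r$ for $r\ge2$.
\end{thm}

Until Section~\ref{sec:results} we assume that modules have at most $D$ nodes and at most $D$ ports. We also assume $\bar k>0$, since the other case is trivial.

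A set $J$ of ports of the network {\it covers} a link if it contains one of its ends. Writing $J_H$ for the part of $J$ in the module $H$, let
\begin{equation}\label{eq:kappa}
\kappa(G)=\min_J\Big\{\sum_Hc_H(J_H)+\#\{\text{links not covered by }J\}\Big\}\,.
\end{equation}
By~\eqref{eq:cost}, some optimal $J$ covers every link. For single-node modules this is a form of Zhou's representation~\cite{Zhou}, in which each component may keep one cycle. The following proof extends an argument of~\cite{JT}.

\begin{prop}\label{prop:equiv}
If $C\to\infty$ and $C/n\to0$, then $(\dis_C(G)-\kappa(G))/n\to0$ in probability.
\end{prop}

\begin{proof}
Once some nodes have been removed, call the components of the individual modules {\it pieces}. The pieces and the surviving links form a multigraph with at most $Dn$ vertices.

Take an optimal $J$ that covers every link, and remove $\kappa(G)$ nodes realizing the costs $c_H(J_H)$. Assign each surviving link to a piece in which it has an end belonging to $J$. No piece receives two links, so each component of the multigraph has at most one cycle. Let $t=\lfloor C/D\rfloor$. In each component with more than $t$ pieces, delete one piece of the cycle if there is one. A forest can be broken into trees of at most $t$ vertices by deleting at most a fraction $1/(t+1)$ of its vertices~\cite[Lemma 2]{JT}. Hence $\dis_C\le\kappa+2D^2n/t$.

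For the converse, fix $\epsilon\in(0,1)$. With high probability the number $T$ of ports is at least $\bar kn/2$. In that case, the probability that $t\le C$ given modules span at least $s=\lceil(1+\epsilon)t\rceil$ links is at most $(Dt)^{2s}/[s!\,(T-2s)^s]\le(At/n)^s$, for a constant $A$. Since
\[
\sum_{1\le t\le C}(en/t)^t(At/n)^{(1+\epsilon)t}\to0\,,
\]
with high probability any $t\le C$ modules span at most $(1+\epsilon)t$ links.

Now remove an optimal $C$-dismantling set $S$. A component with $t$ pieces meets at most $t\le C$ modules. After discarding at most $\epsilon t$ of its links, it is a tree or a connected graph with one cycle, so its remaining links can be assigned to distinct incident pieces. Let $J$ consist of the receiving port of each assigned link, together with all ports on $S$. Then $c_H(J_H)\le|S\cap H|$, and only discarded links are uncovered. Thus $\kappa\le\dis_C+\epsilon Dn$.
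\end{proof}

\section{Link covering}\label{sec:cover}

In this section we show that $\kappa(G)/n\to\Theta$ in probability. The only property of the costs that we use is~\eqref{eq:cost}.

\subsection{Soft minima}

The {\it soft minimum} of $f$ with parameter $y$ is $-y^{-1}\ln\E\,e^{-yf}$. For $y=0$ it is the mean. A {\it nested} soft minimum $\mathcal R_y$ applies conditional soft minima in succession along a Markov chain, from its last step to its first. The bracket $\la f\ra$ is an example. Each argument of $f$ is then an independent {\it field}, that is, a chain $\mu^{(r)}\sim\zeta$, $\mu^{(j-1)}\sim\mu^{(j)}$, ending at $h=\mu^{(0)}$. We use four elementary facts.
\begin{itemize}
\item[(S1)] $\mathcal R_y$ is monotone and commutes with the addition of constants, so it is $1$-Lipschitz in the supremum norm. It is nonincreasing in each parameter. Consecutive steps with equal parameters merge into one.
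\item[(S2)] If $f$ and $g$ depend on disjoint sets of arguments, then $(f+g)_j=f_j+g_j$ and $\la f+g\ra=\la f\ra+\la g\ra$.
\item[(S3)] $\mathcal R_y(X+f)-\mathcal R_yX$ is a nested soft minimum of $f$ with the same parameters, along a chain whose transitions are tilted by factors depending on $X$ but not on $f$.
\item[(S4)] If $y_j\le y'_j\le(1+\delta)y_j$ for all $j$, and $f$ takes values in an interval of length $B$, then $|\mathcal R_yf-\mathcal R_{y'}f|\le\delta B$.
\end{itemize}
The first three follow from the definition and Jensen's inequality. For (S4) we may assume $0\le f\le B$, and then
\[
\mathcal R_yf\ge\mathcal R_{y'}f\ge\mathcal R_{(1+\delta)y}f=\frac{\mathcal R_y((1+\delta)f)}{1+\delta}\ge\frac{\mathcal R_yf}{1+\delta}\,.
\]

\subsection{Increments of a corrected free energy}

Let $P$ be a finite set of sites, and let $\cE:\{0,1\}^P\to\mathbb R$ be any energy function. Its free energy is $F_0(\cE)=-\beta^{-1}\ln\sum_xe^{-\beta\cE(x)}$. The change of $F_0$ when one adds an interaction among a few sites depends on the correlations between them, which can be arbitrary. The next result says that, after a bounded correction, this change is given by the recursion~\eqref{eq:rec}, in which the sites are independent at every level. Its fields take only the values $0$ and $1$, so that~\eqref{eq:rec} makes sense for functions on $\{0,1\}^\ell$.

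\begin{prop}\label{prop:key}
Fix $\beta,B,\epsilon>0$ and $\ell\ge1$. There exist parameters $\beta=y_1>\dots>y_r>0$, an integer $m$, and a bounded function $\Gamma$ on the probability measures on $\{0,1\}^m$, with the following property. Put
\begin{equation}\label{eq:F}
F(\cE)=F_0(\cE)+\E\,\Gamma\big(\text{Gibbs law of }(x_{p_1},\dots,x_{p_m})\big)\,,
\end{equation}
where $p_1,\dots,p_m$ are independent uniform sites. Then for every $P$ and $\cE$ there is a random family $(Y_p)_{p\in P}$ in $\cS_r$ such that, for every $\phi:\{0,1\}^\ell\to[-B,B]$,
\begin{equation}\label{eq:key}
\frac1{|P|^\ell}\sum_{I\in P^\ell}\Big|F\big(\cE+\phi(x_I)\big)-F(\cE)-\E\,\phi_r(Y_I)\Big|\le\epsilon\,.
\end{equation}
\end{prop}

The proof is in Appendix~\ref{app:key}. Its idea is to apply many weak random fields and reveal some of their signs. Given the revealed signs, typical sites are nearly independent. These signs then become the configurations of a new system, with a slightly smaller Parisi parameter, and the operation is repeated.

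\subsection{Adding one module}

We first prove that
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\E\,\kappa(G)/n\le\Theta\,.
\end{equation}
Let the sites be the ports, with $x_p=\mathbb I[p\notin J]$, and let the energy be the expression minimized in~\eqref{eq:kappa}. A link $pp'$ contributes $L(x_p,x_{p'})$. Fix $\alpha\in(0,1)$, $\beta\ge1$ and $\epsilon>0$, and take $F$ from Proposition~\ref{prop:key} with $\ell=4D$ and $B=3D$.

We keep a fraction $\alpha$ of the ports free. Put $\gamma=(1-\alpha)\bar k/2$. Let $M_n=Z_1+\dots+Z_n$, where the $Z_i$ are binomial with parameters $D$ and $\gamma/D$, independent of each other and of the modules. Let $G_n$ consist of $n$ modules and a uniform partial pairing with $M_n$ links, and let $G^-$ be the same with $M_n-D$ links. Except with exponentially small probability these graphs are well defined, and at least a fraction $\alpha/2$ of their ports are free. On the exceptional event we define them arbitrarily. Since $F=O(n)$, this event contributes $o(1)$ below.

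Both $G_n$ and $G_{n+1}$ can be built from $G^-$. For $G_n$ we add $D$ links between random free ports. For $G_{n+1}$, let $H$ be the last module and $A$ the set of its linked ports. Up to a total variation error $o(1)$, no link has both ends in $H$, and given $(G^-,H,Z_{n+1})$ each port of $H$ lies in $A$ independently with probability $1-\alpha$. Given $A$, we obtain $G_{n+1}$ by adding $u=D+Z_{n+1}-|A|\ge0$ random links to $G^-$ and joining the ports of $A$ to random free ports. In every case $G_{n+1}$ and $G^-$ differ by one module and boundedly many links, so $F(G_{n+1})-F(G^-)$ is bounded. The total variation error therefore costs $o(1)$.

Summing out the variables of $H$ leaves the following interaction among the partners of the ports in $A$:
\[
\phi^{H,A}(x)=-\frac1\beta\ln\sum_J\exp\Big[-\beta\Big(c_H(J)+\sum_{p\in A\setminus J}x_p\Big)\Big]\,.
\]
Here $x_p$ denotes the variable of the partner of $p$. This summation changes neither $F_0$ nor the Gibbs law of the old variables. The sample in~\eqref{eq:F} contains a port of $H$ with probability $O(1/n)$, so $F$ changes by $o(1)$. We have $-D\le\phi^{H,A}\le V_H\le D$, whatever the arguments of $V_H$ outside $A$.

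Apply Proposition~\ref{prop:key} to $G^-$, and let $\zeta$ be the empirical law of the $Y_p$ over the free ports. This defines a random scheme. Restricting the average~\eqref{eq:key} to free ports raises the error to at most $\epsilon'=(2/\alpha)^\ell\epsilon$. Sampling without replacement adds $o(1)$. By (S2),
\begin{align*}
\E F(G_n)-\E F(G^-)&\ge D\,\E\la L\ra-\epsilon'-o(1)\,,\\
\E F(G_{n+1})-\E F(G^-)&\le(D-\gamma)\,\E\la L\ra+\E\la V_H\ra+\epsilon'+o(1)\,.
\end{align*}
We used that $u$ has limiting mean $D+\gamma-(1-\alpha)\bar k=D-\gamma$, and that $H$ is independent of $\zeta$. Subtracting, and using $\la L\ra\le1$, gives
\[
\E F(G_{n+1})-\E F(G_n)\le\Theta+\alpha\bar k/2+2\epsilon'+o(1)\,.
\]
Now sum over $n$. The difference $F-F_0$ is bounded, and $\kappa\le F_0+|P|\ln2/\beta$. Completing the pairing raises $\E\,\kappa$ by at most $\alpha\bar kn/2+o(n)$. Hence
\[
\limsup\E\,\kappa(G)/n\le\Theta+\alpha\bar k+2\epsilon'+\bar k\ln2/\beta\,.
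\]
Letting $\epsilon\to0$, then $\beta\to\infty$ and $\alpha\to0$, proves~\eqref{eq:upper}.

Appendix~\ref{app:lower} shows that for each $\epsilon>0$ we have $\kappa(G)/n\ge\Theta-\epsilon$ with high probability. Since $\kappa\ge0$, this and~\eqref{eq:upper} imply that $\kappa(G)/n\to\Theta$ in probability.

\section{Results for dismantling}\label{sec:results}

\subsection{Results on random graphs}

\begin{proof}[Proof of Theorem~\ref{thm:mod}]
For bounded modules, combine Proposition~\ref{prop:equiv} with Section~\ref{sec:cover}. In general, call a module large if it has more than $D$ nodes or more than $D$ ports. Replace the large modules by empty ones, and pair the ports left free uniformly at random. By symmetry the result is a modular network with bounded modules.

Deleting a node or adding an edge changes $\dis_C$ and $\dec$ by at most one. This operation therefore changes them by at most the sum of $|H|+k_H$ over the large modules. The mean of that sum is $n\epsilon_D$, where $\epsilon_D\to0$ as $D\to\infty$. Since $0\le V_H\le k_H$ and $0\le L\le1$, the value of $\Theta$ changes by at most $2\epsilon_D$. Let $D\to\infty$. The bound on $\Theta-\Theta_r$ is proved in Appendix~\ref{app:rate}.
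\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:mod} to single-node modules. For decycling, note that
\[
\dis_C-\frac N{C+1}\le\dec\le\dis_C+\#\{\text{cycles of length at most }C\}\,.
\]
After the truncation above, the expected number of cycles of each fixed length is bounded. The last term is thus $o(N)$ in probability if $C$ grows slowly enough, and we again let $D\to\infty$.

With Poisson degrees, the configuration multigraph consists of $dN/2+o(N)$ independent uniform edges. It can be coupled to the ER graph so that the two differ in $o(N)$ edges with high probability.
\end{proof}

Thus the equality of the dismantling and decycling numbers, derived in~\cite{BDSZ} under a second moment condition, requires only a finite mean.

Even very simple schemes give useful bounds. For $d$-regular graphs with $d\ge2$, the constant field $h=1/(d-1)$ gives the familiar bound $(d-2)/(2d-2)$. For ER graphs, take $r=0$, with $h=1/2$ with probability $x/d$ and $h=0$ otherwise. Then
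\[
\theta\ge1-e^{-x}\Big(1+x+\frac{x^2}4\Big)-\frac{x^2}{4d}\qquad(0\le x\le d)\,.
\]
This gives $\theta>0.0133$ for $d=1.5$ (take $x=0.7$) and $\theta>0.0916$ for $d=2.5$ (take $x=1.5$). The extrapolated values $0.0125$ and $0.0912$ of~\cite{BDSZ} are therefore slightly too low. The Min-Sum results reported there, $0.0135$ and $0.0936$, are closer to optimal than they appeared.

\subsection{More general graphs}

Consider the small-world network of Newman and Watts~\cite{NW}, in the following form. The $N$ nodes lie on a ring, nodes at distance at most $R$ are joined, and each pair of nodes receives a shortcut independently with probability $c/N$. Any $R+1$ consecutive nodes form a clique, so decycling asymptotically removes at least a fraction $(R-1)/(R+1)$ of the nodes. Dismantling needs at most a fraction $c/2$. The two problems are thus far apart when $R\ge2$ and $c$ is small.

Let $\Theta_r^{(b)}$ be the value~\eqref{eq:Theta} for the module made of a segment of $b$ consecutive nodes, each carrying an independent Poisson number of ports of mean $c$.

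\begin{cor}\label{cor:sw}
For every $R\ge1$ and $c\ge0$, this network has a dismantling number $\theta$. For all $b\ge1$ and $r\ge2$,
\[
0\le\theta-\frac{\Theta^{(b)}_r}b\le\frac Rb+20\,c\,\frac{\ln r}r\,.
\]
\end{cor}

\begin{proof}
Cut the ring into segments of $b$ nodes and erase the ring edges between segments. Up to $o(N)$ nodes and edges, the result is a modular network with $\bar k=cb$. Erasing edges cannot raise $\dis_C$. It lowers $\dis_C$ by at most $R\lceil N/b\rceil$, because the first $\min(R,b)$ nodes of the segments meet all the erased edges. By Theorem~\ref{thm:mod}, with high probability $\dis_C/N$ lies within $o(1)$ of the interval from $\sup_r\Theta_r^{(b)}/b$ to $\sup_r\Theta_r^{(b)}/b+R/b$. This holds for every $b$, which gives both claims.
\end{proof}

Other costs satisfying~\eqref{eq:cost} can be used in Section~\ref{sec:cover}. For example, single nodes with $c_H(J)=\mathbb I[J\ne\emptyset]$ give the hierarchical formula for the minimum vertex cover, and hence for the independence ratio, of random regular graphs.

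Several questions remain. We do not determine when a finite $r$ is exact, and the proof gives no efficient algorithm for finding optimal sets. Nor does it cover the rewired model of Watts and Strogatz. There the two ends of a shortcut play different roles, and the positivity used in Appendix~\ref{app:lower} is lost.

The remaining proofs follow. Appendix~\ref{app:key} proves Proposition~\ref{prop:key}, Appendix~\ref{app:lower} proves the lower bound, and Appendix~\ref{app:rate} bounds the error of the $r$-step estimate.

\appendix

\section{Construction of the hierarchy}\label{app:key}

In this appendix $\cS_0=\{0,1\}$. We give $\cS_j$ the Wasserstein distance $\dist(\mu,\mu')=\sup_\psi|\mu(\psi)-\mu'(\psi)|$. The supremum is over the $1$-Lipschitz functions $\psi:\cS_{j-1}\to[0,1]$, which we call {\it test functions}. Each $\cS_j$ is compact and has diameter at most one.

Choose $\delta>0$ with $\delta(2B+B^2)\le\epsilon/2$. Put $y_j=\beta(1+\delta)^{1-j}$, and choose $r\ge1$ with $y_{r+1}\le\delta$. These quantities are now fixed.

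\subsection{The construction}

For $0\le j\le r$ we construct a finite set $\Omega_j$, an energy $X_j:\Omega_j\to\mathbb R$, and labels $Y_{j,p}:\Omega_j\to\cS_j$ for $p\in P$. The Gibbs law and the free energy of stage $j$ are
\[
\pi_j\propto e^{-y_{j+1}X_j}\,,\qquad F_j=-\frac1{y_{j+1}}\ln\sum_{\Omega_j}e^{-y_{j+1}X_j}\,.
\]
At stage zero, $\Omega_0=\{0,1\}^P$, $X_0=\cE$ and $Y_{0,p}(x)=x_p$.

Stage $j\ge1$ uses a finite set $\cT_j$ of test functions on $\cS_{j-1}$ and an integer $m_j$, both chosen later. Put $\eta=m_j^{-1/4}$. The {\it data} of this stage are $m_j$ uniform pairs $(p_t,\psi_t)\in P\times\cT_j$ and a uniform $\tau\in\{0,\dots,m_j-1\}$. They are independent of each other and of the data of the other stages. For $\xi\in\{\pm1\}^{m_j}$ and $s\in\Omega_{j-1}$, define
\begin{align}
U(\xi,s)&=X_{j-1}(s)+\eta\sum_{t=1}^{m_j}\xi_t\,\psi_t\big(Y_{j-1,p_t}(s)\big)\,,\label{eq:U}\\
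W(\xi)&=-\frac1{y_j}\ln\sum_se^{-y_jU(\xi,s)}\,.\nonumber
\end{align}
Let $\Omega_j=\{\pm1\}^\tau$. For $\omega=(\xi_1,\dots,\xi_\tau)$, let
\[
X_j(\omega)=-\frac1{y_{j+1}}\ln\sum_{\xi_{\tau+1},\dots,\xi_{m_j}}e^{-y_{j+1}W(\xi)}\,.
\]
Let $Q$ be the law under which $\xi$ has probability proportional to $e^{-y_{j+1}W(\xi)}$ and, given $\xi$, the state $s$ has probability $e^{-y_j(U(\xi,s)-W(\xi))}$. This law does not depend on $\tau$, and under it $\omega$ has law $\pi_j$. Its conditional version is
\begin{equation}\label{eq:Q}
Q_\omega(\xi,s)=\exp\big[-y_j\big(U(\xi,s)-W(\xi)\big)-y_{j+1}\big(W(\xi)-X_j(\omega)\big)\big]\,.
\end{equation}
The new label $Y_{j,p}(\omega)$ is the law of $Y_{j-1,p}(s)$ under $Q_\omega$.

Since $|W-F_{j-1}|\le m_j$, we have $|F_j-F_{j-1}|\le m_j(1+\ln2/y_{j+1})$. Let $m=\sum_jm_j$, and consider the $m$ sampled sites. Given the test functions and the cuts $\tau$, the Gibbs law of their $m$ variables determines $X_j-F_0$ and the labels of these sites for every $j\ge1$, by induction. Averaging $F_r-F_0$ over the test functions and the cuts thus defines a bounded function $\Gamma$, and $F(\cE)=\E F_r$ has the form~\eqref{eq:F}.

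From now on $\E$ averages over the data, over $\omega\sim\pi_j$ where it appears, and over a uniform tuple $I\in P^\ell$ and a uniform site $p$. The last two are independent of each other and of the data.

\subsection{Decorrelation at one stage}

\begin{lem}\label{lem:dec}
Let $|g(\xi,s)|\le1$, where $g$ may depend on the data and on other random variables, but is chosen without reference to $p$. Then
\[
\E\max_{\psi\in\cT_j}\Big|\Cov_{Q_\omega}\big(g,\psi(Y_{j-1,p})\big)\Big|\le A\,|\cT_j|\,m_j^{-1/8}\,,
\]
where $A$ depends only on $y_j$ and $y_{j+1}$.
\end{lem}

The telescoping step of the proof is that of the pinning lemma~\cite{Mon,CKPZ}. The law $Q$ involves two different exponents, so we first bound a susceptibility matrix and then compare it with the covariance.

\begin{proof}
For $a=(p,\psi)\in P\times\cT_j$, write $v_a(s)=\psi(Y_{j-1,p}(s))$. Implicit constants depend only on $y_j$ and $y_{j+1}$.

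Let $b$ be an independent uniform element of $P\times\cT_j$. The martingale $Q(v_b\mid\xi_1,\dots,\xi_t)$ takes values in $[0,1]$, so its increment from $\tau$ to $\tau+1$ has mean square at most $1/m_j$. Flipping one sign changes $W$ by at most $2$. Both values of $\xi_{\tau+1}$ therefore have conditional probability bounded below. With $M^\pm=Q_\omega(v_b\mid\xi_{\tau+1}=\pm1)$, we obtain
\begin{equation}\label{eq:bessel}
\E(M^+-M^-)^2=O(1/m_j)\,.
\end{equation}

Let $a=(p_{\tau+1},\psi_{\tau+1})$. Let $\nu$ be the conditional law of $(\xi_{\tau+2},\dots,\xi_{m_j},s)$ given $\omega$ when the term $\tau+1$ is omitted from~\eqref{eq:U}. A bar will denote the average over $s$ under $\nu$ with the signs fixed. By~\eqref{eq:Q}, restoring the omitted term with sign $\pm1$ multiplies $\nu$ by
\begin{equation}\label{eq:density}
1\mp\eta\big[y_j(v_a-\bar v_a)+y_{j+1}(\bar v_a-\nu(v_a))\big]+O(\eta^2)\,.
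\end{equation}
Hence $M^--M^+=2\eta\chi_{ab}+O(\eta^2)$, where
\[
\chi_{ab}=y_j\,\nu\big[(v_a-\bar v_a)(v_b-\bar v_b)\big]+y_{j+1}\Cov_\nu(\bar v_a,\bar v_b)\,.
\]
By~\eqref{eq:bessel}, $\E\chi_{ab}^2=O(\eta^{-2}m_j^{-1}+\eta^2)=O(m_j^{-1/2})$.

Omitting the term $\tau+1$ changes the law of $\omega$ by a factor bounded above and below. After this change, $a$ and $b$ are independent uniform indices, independent of the matrix $\chi$. So the mean square entry of $\chi$ has expectation $O(m_j^{-1/2})$, under either law of $\omega$.

Since $y_j\ge y_{j+1}$, the law of total covariance gives $\chi\succeq y_{j+1}\Cov_\nu\succeq0$ as quadratic forms. Frobenius norms of positive semidefinite matrices respect this order. By~\eqref{eq:density}, the entries of $\Cov_{Q_\omega}$ and $\Cov_\nu$ differ by $O(\eta)$. Writing $\E_{a,b}$ for the average over two fresh uniform indices, we conclude that
\[
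\rho^2:=\E_{a,b}\,\Cov_{Q_\omega}(v_a,v_b)^2\qquad\text{satisfies}\qquad\E\rho^2=O(m_j^{-1/2})\,.
\]

Finally, put $z_b=\Cov_{Q_\omega}(g,v_b)$ and $z=(\E_bz_b^2)^{1/2}$. Two applications of the Cauchy-Schwarz inequality give
\[
z^2=\Cov_{Q_\omega}(g,\E_bz_bv_b)\le\big[\E_{a,b}\,z_az_b\Cov_{Q_\omega}(v_a,v_b)\big]^{1/2}\le z\rho^{1/2}\,.
\]
Thus $\E_b|z_b|\le\rho^{1/2}$. Bound the maximum over $\psi$ by the sum, and take expectations.
\end{proof}

We write $o_j$ for a quantity that can be made arbitrarily small by choosing first $\cT_j$ and then $m_j$, uniformly in $P$, $\cE$, $\phi$ and the choices made at other stages. The lemma has two consequences.
\begin{itemize}
\item[(D1)] Let $\hat Q_\omega$ be a probability law that does not depend on $p$ and has density at most $e^{4\beta B}$ with respect to $Q_\omega$. Then the law of $Y_{j-1,p}$ under $\hat Q_\omega$ is at mean distance $o_j$ from $Y_{j,p}(\omega)$.
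\item[(D2)] For $f=e^{-y_j\phi_{j-1}}$ and $I=(i_1,\dots,i_\ell)$,
\[
\E\Big|Q_\omega\big(f(Y_{j-1,I})\big)-\int f\,dY_{j,i_1}(\omega)\cdots dY_{j,i_\ell}(\omega)\Big|=o_j\,.
\]
\end{itemize}
For (D1), let $\cT_j$ contain a fine net of the test functions, and take $g$ proportional to the density.

For (D2), suppose first that $f$ is a product of $\ell$ members of $\cT_j$, one for each argument. Split off the factors one at a time, taking for $g$ the product of those that remain. Linear combinations of products of test functions are dense in $C(\cS_{j-1}^\ell)$ by the Stone-Weierstrass theorem. The functions $e^{-y_j\phi_{j-1}}$ with $|\phi|\le B$ form a compact subset of that space. Finitely many combinations therefore approximate all of them, and we include their factors in $\cT_j$.

\subsection{Adding an interaction}

We run the construction twice more with the same data, starting from $\cE+\phi(x_I)$. Primes denote the true construction for this energy. Hats denote the construction in which~\eqref{eq:U} always uses the original labels $Y_{j-1,p}$. We write $\Lambda_j$ for constants that may depend on $m_j$ and on the fixed quantities, but not on $P$, $\cE$, $\phi$ or the other $m_i$.

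\smallskip
{\it The hatted system follows the cavity recursion.} Let $\Delta_j=\hat X_j-X_j$. Then $\Delta_0=\phi(x_I)$, and
\[
\hat W-W=-\frac1{y_j}\ln Q\big(e^{-y_j\Delta_{j-1}}\mid\xi\big)\,,\qquad
\Delta_j=-\frac1{y_{j+1}}\ln Q_\omega\big(e^{-y_{j+1}(\hat W-W)}\big)\,.
\]
In particular $|\Delta_j|\le B$ and $|\hat W-W|\le B$. It follows from~\eqref{eq:U} and~\eqref{eq:Q} that
\begin{equation}\label{eq:dom}
\hat Q_\omega\le e^{4\beta B}Q_\omega\,,\qquad Q(\,\cdot\mid\xi)\le\Lambda_j\pi_{j-1}\,,\qquad\hat Q(\,\cdot\mid\xi)\le\Lambda_j\pi_{j-1}\,.
\end{equation}

Define $\Delta^\circ_0=\Delta_0$ and $\Delta^\circ_j=-y_j^{-1}\ln Q_\omega(e^{-y_j\Delta^\circ_{j-1}})$. Both $\Delta_r$ and $\Delta_r^\circ$ are nested soft minima of $\phi(x_I)$ along the same chain. Their parameters are $(y_1,y_2;\,y_2,y_3;\dots;\,y_r,y_{r+1})$ and $(y_1,y_1;\,y_2,y_2;\dots;\,y_r,y_r)$ respectively. By (S4),
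\begin{equation}\label{eq:round}
\|\Delta_r-\Delta^\circ_r\|_\infty\le2\delta B\,,
\end{equation}
however large $r$ is.

Put $e_j=\E\,\pi_j\big(|\Delta^\circ_j-\phi_j(Y_{j,I})|\big)$. In the definition of $\Delta_j^\circ$, replace $\Delta^\circ_{j-1}$ by $\phi_{j-1}(Y_{j-1,I})$ using~\eqref{eq:dom}, and then apply (D2). Both of these functions take values in $[-B,B]$, so
\begin{equation}\label{eq:e}
e_j\le\Lambda_je_{j-1}+o_j\,,\qquad e_0=0\,.
\end{equation}

\smallskip
{\it The primed and hatted systems are close.} Put
\[
a_j=\E\|X'_j-\hat X_j\|_\infty\,,\qquad b_j=\E\,\pi_j\big(\dist(Y'_{j,p},Y_{j,p})\big)\,,
\]
so that $a_0=b_0=0$. At stage $j$ we have $|U'-\hat U|\le w+\sigma(s)$, where
\[
w=\|X'_{j-1}-\hat X_{j-1}\|_\infty\,,\qquad\sigma(s)=\sum_t\dist\big(Y'_{j-1,p_t}(s),Y_{j-1,p_t}(s)\big)\le m_j\,.
\]
The sites $p_t$ are independent of the earlier stages and of $I$, so $\E\,\pi_{j-1}(\sigma)=m_jb_{j-1}$.

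The difference $W'-\hat W$ is the soft minimum of $U'-\hat U$ under $\hat Q(\,\cdot\mid\xi)$. Using~\eqref{eq:dom} and $e^{y_j\sigma}\le1+\Lambda_j\sigma$, we get $|W'-\hat W|\le w+\Lambda_j\pi_{j-1}(\sigma)$ for every $\xi$. By (S1) the same bound holds for $|X'_j-\hat X_j|$. Hence
\begin{equation}\label{eq:a}
a_j\le a_{j-1}+\Lambda_jb_{j-1}\,.
\end{equation}
By~\eqref{eq:Q}, the total variation distance between $Q'_\omega$ and $\hat Q_\omega$ is at most
\[
\hat Q_\omega\big(|\ln(Q'_\omega/\hat Q_\omega)|\big)\le\Lambda_j\big(w+\pi_{j-1}(\sigma)\big)\,.
\]
Now $Y'_{j,p}(\omega)$ is the law of $Y'_{j-1,p}$ under $Q'_\omega$. We pass from it to $Y_{j,p}(\omega)$ in three moves. First replace $Q'_\omega$ by $\hat Q_\omega$, using the last bound. Next replace $Y'_{j-1,p}$ by $Y_{j-1,p}$, using~\eqref{eq:dom}. Finally replace $\hat Q_\omega$ by $Q_\omega$, using (D1). This gives
\begin{equation}\label{eq:b}
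b_j\le\Lambda_j(a_{j-1}+b_{j-1})+o_j\,.
\end{equation}

\smallskip
{\it Choice of the parameters.} When~\eqref{eq:e}--\eqref{eq:b} are iterated, the error $o_j$ is multiplied only by constants from the stages after $j$. We may therefore choose $(\cT_r,m_r)$ first, then $(\cT_{r-1},m_{r-1})$, and so on, so that $a_r+e_r\le\epsilon/2$.

We have $|F'_r-\hat F_r|\le\|X'_r-\hat X_r\|_\infty$. Also, $\hat F_r-F_r$ is the soft minimum of $\Delta_r$ under $\pi_r$ with parameter $y_{r+1}\le\delta$. By Hoeffding's lemma it is within $\delta B^2$ of $\pi_r(\Delta_r)$. Together with~\eqref{eq:round}, this yields
\[
\E\big|F'_r-F_r-\pi_r\big(\phi_r(Y_{r,I})\big)\big|\le a_r+e_r+\delta(2B+B^2)\le\epsilon\,.
\]
Take $Y_p=Y_{r,p}(\omega)$ with $\omega\sim\pi_r$. This family does not depend on $\phi$ or $I$. Moving the average over the data inside the absolute value gives~\eqref{eq:key}, and Proposition~\ref{prop:key} is proved.

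\section{The lower bound}\label{app:lower}

This is an interpolation bound in the manner of~\cite{FL,PT}. The random walk that handles prescribed degrees comes from~\cite{Salez,LO}.

Fix a scheme, and condition on the modules, which have $T$ ports in total. Choose uniformly $t$ disjoint links and $u$ further ports. Give each of these $u$ ports an independent field $h_p$, and add the penalty $h_p\,\mathbb I[p\notin J]$ to~\eqref{eq:kappa}. Let $\kappa$ be the resulting minimum, a function of the fields, and let $A(t,u)=\E\la\kappa\ra\in[0,T]$.

There remain $w=T-2t-u$ free ports. For a free port $p$, let $g_p$ be the increase of $\kappa$ when $p$ is forced into $J$. By~\eqref{eq:cost}, $g_p\in[0,1]$. Linking two free ports $p,p'$ raises $\kappa$ by $\min(g_p,g_{p'})$. Attaching a new field $h$ to $p$ raises it by $\min(g_p,h)$.

Introduce $K$ additional independent fields. For $[0,1]$-valued functions $g,g'$ of all the fields, put
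\[
\cK(g,g')=\la\kappa+\min(g,g')\ra-\la\kappa\ra\in[0,1]\,.
\]
We claim that this kernel is positive semidefinite. For $r=0$ this holds because $\min$ is a positive semidefinite kernel on $[0,\infty)$. For $r\ge1$ use (S3), and let $\cK_j$ be the value after $j$ steps of the nested soft minimum. The kernel
\[
1-e^{-y_1\min(g,g')}=\min(1-e^{-y_1g},1-e^{-y_1g'})
\]
is positive semidefinite, and so is its conditional expectation $1-e^{-y_1\cK_1}$. The function $1-(1-x)^{y_{j+1}/y_j}$ has nonnegative Taylor coefficients. By the Schur product theorem and induction, each $1-e^{-y_j\cK_j}$ is positive semidefinite. Applying $-\ln(1-x)$, whose coefficients are also nonnegative, and averaging proves the claim.

Evaluate $\cK$ on the difference between the uniform measure on the $g_p$ and the uniform measure on the additional fields, and let $K\to\infty$. The terms with $p=p'$ contribute at most $1/w$. For $w\ge2$ we obtain
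\[
[A(t+1,u)-A(t,u)]-2[A(t,u+1)-A(t,u)]+\la L\ra\ge-1/w\,,
\]
that is,
\begin{equation}\label{eq:walk}
A(t,u+1)\le\frac{A(t,u)+A(t+1,u)}2+\frac{\la L\ra}2+\frac1{2w}\,.
\end{equation}

Let $w_0=\lceil T^{2/3}\rceil$ and start from $(t,u)=(0,T-w_0)$. At each step decrease $u$ by one, and increase $t$ by one with probability $1/2$. The number of free ports performs a simple random walk. Stop when $u=0$, or earlier if this number falls below $w_0/2$. By Kolmogorov's inequality the second event has probability $O(T^{-1/3})$.

Adding links cannot lower the cost, so $A(t,0)\le\E\,\kappa(G)$. By (S1) and (S2), $A(0,T-w_0)\ge\sum_H\la V_H\ra-w_0$. Summing~\eqref{eq:walk} along the walk gives
\[
\E[\kappa(G)\mid\text{modules}]\ge\sum_H\la V_H\ra-\frac T2\la L\ra-O(T^{2/3})\,.
\]
Switching two links changes $\kappa(G)$ by at most $2$. By Azuma's inequality, $\kappa(G)$ is within $o(n)$ of its conditional mean with high probability. Apply the law of large numbers to the modules, and choose a nearly optimal scheme. Then for each $\epsilon>0$ we have $\kappa(G)/n\ge\Theta-\epsilon$ with high probability.

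\section{The error of the $r$-step estimate}\label{app:rate}

Here we assume only that $\bar k<\infty$. Fix $\epsilon\in(0,1]$ and a scheme with any number of steps. Let $f$ be $V_H$ or $L$, and let $k$ be its number of arguments. Then $0\le f\le k$, and $f=\min_Jf^J$ is a minimum of at most $2^k$ functions, each a constant plus a sum of some of the arguments. We modify the scheme in three ways, none of which depends on $f$.

\smallskip
{\it Large parameters.} Let $y_1,\dots,y_a$ be the parameters exceeding $1/\epsilon$, if there are any. Since $x\mapsto x^{y_{j+1}/y_j}$ is subadditive, induction gives $e^{-y_jf_j}\le\sum_Je^{-y_jf^J_j}$. Hence
\[
\min_Jf^J_a-\epsilon k\ln2\le f_a\le\min_Jf^J_a\,.
\]
Let $\iota(h)=h$. By (S2), $\min_Jf^J_a(\mu_1,\dots,\mu_k)=f(\iota_a(\mu_1),\dots,\iota_a(\mu_k))$. Replacing each $\mu\in\cS_a$ by the number $\iota_a(\mu)\in[0,1]$ thus removes these $a$ steps and changes $\la f\ra$ by at most $\epsilon k\ln2$.

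\smallskip
{\it Small parameters.} Suppose that the parameters below $\epsilon$ are those after $y_b$. Replace them by zero, which merges their steps into $\zeta$. By (S1), the old value of $\la f\ra$ lies between the mean of $f_b$ and its soft minimum with parameter $\epsilon$, both taken over $k$ independent arguments. The new value is the mean. Changing one argument changes $f$, and hence $f_b$, by at most one. The bounded differences estimate for exponential moments shows that $\la f\ra$ changes by at most $\epsilon k/8$.

\smallskip
{\it The remaining parameters.} Round each one down to the form $\epsilon(1+\epsilon)^i$, and merge steps with equal parameters. By (S4), $\la f\ra$ changes by at most $\epsilon k$.

\smallskip
In total $\la f\ra$ changes by at most $2\epsilon k$, so the functional in~\eqref{eq:Theta} changes by at most $4\epsilon\bar k$. The new scheme has at most $1+2\ln(1/\epsilon)/(\epsilon\ln2)$ steps.

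Given $r\ge2$, take $\epsilon=5\ln r/r$. If $\epsilon\le1$, then $r\ge3$ and the number of steps is at most $1+2r/(5\ln2)\le r$. A scheme with fewer than $r$ steps can be padded with point masses. Therefore $\Theta-\Theta_r\le20\,\bar k\ln r/r$. If $\epsilon>1$, the same bound follows from $0\le\Theta_r\le\Theta\le\bar k$.

\begin{thebibliography}{99}
\bibitem{JT} S. Janson and A. Thomason, Dismantling sparse random graphs, Combin. Probab. Comput. {\bf 17} (2008); arXiv:0709.1787.
\bibitem{BWZ} S. Bau, N. C. Wormald and S. Zhou, Decycling numbers of random regular graphs, Random Struct. Alg. {\bf 21} (2002).
\bibitem{HW} C. Hoppen and N. Wormald, Local algorithms, regular graphs of large girth, and random regular graphs, arXiv:1308.0266.
\bibitem{HPT} P. Haxell, O. Pikhurko and A. Thomason, Maximum acyclic and fragmented sets in regular graphs, J. Graph Theory {\bf 57} (2008).
\bibitem{MP1} M. M\'ezard and G. Parisi, The Bethe lattice spin glass revisited, Eur. Phys. J. B {\bf 20} (2001).
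\bibitem{MP2} M. M\'ezard and G. Parisi, The cavity method at zero temperature, J. Stat. Phys. {\bf 111} (2003).
\bibitem{Zhou} H.-J. Zhou, Spin glass approach to the feedback vertex set problem, Eur. Phys. J. B {\bf 86} (2013); arXiv:1307.6948.
\bibitem{GS} A. Guggiola and G. Semerjian, Minimal contagious sets in random regular graphs, J. Stat. Phys. {\bf 158} (2015).
\bibitem{QZZ} S.-M. Qin, Y. Zeng and H.-J. Zhou, Spin glass phase transitions in the random feedback vertex set problem, arXiv:1603.09032.
\bibitem{BDSZ} A. Braunstein, L. Dall'Asta, G. Semerjian and L. Zdeborov\'a, Network dismantling, Proc. Natl. Acad. Sci. USA {\bf 113} (2016); arXiv:1603.08883.
\bibitem{FL} S. Franz and M. Leone, Replica bounds for optimization problems and diluted spin systems, J. Stat. Phys. {\bf 111} (2003).
\bibitem{PT} D. Panchenko and M. Talagrand, Bounds for diluted mean-fields spin glass models, Probab. Theory Relat. Fields {\bf 130} (2004).
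\bibitem{LO} M. Lelarge and M. Oulamara, Replica bounds by combinatorial interpolation for diluted spin systems, J. Stat. Phys. {\bf 173} (2018).
\bibitem{BGT} M. Bayati, D. Gamarnik and P. Tetali, Combinatorial approach to the interpolation method and scaling limits in sparse random graphs, Ann. Probab. {\bf 41} (2013).
\bibitem{Salez} J. Salez, The interpolation method for random graphs with prescribed degrees, arXiv:1404.6647.
\bibitem{ASS} M. Aizenman, R. Sims and S. L. Starr, Extended variational principle for the Sherrington-Kirkpatrick spin-glass model, Phys. Rev. B {\bf 68} (2003).
\bibitem{Pan13} D. Panchenko, Spin glass models from the point of view of spin distributions, Ann. Probab. {\bf 41} (2013).
\bibitem{CP} A. Coja-Oghlan and W. Perkins, Spin systems on Bethe lattices, Commun. Math. Phys. {\bf 372} (2019).
\bibitem{Pan16} D. Panchenko, Structure of finite-RSB asymptotic Gibbs measures in the diluted spin glass models, J. Stat. Phys. {\bf 162} (2016).
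\bibitem{OAI} OpenAI, preprint on the M\'ezard-Parisi formula for diluted spin glasses (2026). Cited from memory and unverified.
\bibitem{NW} M. E. J. Newman and D. J. Watts, Scaling and percolation in the small-world network model, Phys. Rev. E {\bf 60} (1999).
\bibitem{Mon} A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. {\bf 19} (2008).
\bibitem{CKPZ} A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborov\'a, Information-theoretic thresholds from the cavity method, Adv. Math. {\bf 333} (2018).
\end{thebibliography}

\end{document}
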